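# Undetectable Watermarks That Survive Edits at Any Entropy Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Christ, Gunn and Zamir showed that one-way functions suffice to watermark any language model undetectably. Their detector needs an unedited passage with empirical entropy of order $\lambda\sqrt L$, where $L$ is its length and $\lambda$ is the security parameter. Later schemes tolerate a constant rate of edits, but need entropy linear in $L$ and stronger assumptions. Can detection depend only on how much entropy survives, however thinly it is spread?

We show that it can. For every model and every efficiently computable $g(\lambda)=\omega(1)$, we construct an undetectable and sound watermark from one-way functions. It is detected in every substring with empirical entropy $g\log\lambda$. It is also detected after $t$ adversarial insertions, deletions and substitutions, provided the untouched tokens have empirical entropy $gt+\lambda^{o(1)}$. Neither bound depends on the length of the text. The first bound is optimal, and the cost per edit is optimal for black-box constructions.

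## 1 Introduction

Much of what a language model writes is forced. A long program or a completed form may contain few real choices, and a watermark that preserves the output distribution must be carried by those choices. The detector never sees the prompt, so it does not know where they are. A user who edits the text may know exactly where they are.

Christ, Gunn and Zamir [CGZ24] constructed an undetectable watermark that is found in any intact substring of length $L$ with $\Omega(\lambda\sqrt L)$ bits of empirical entropy. They asked whether a sound and efficient scheme can use less entropy, and whether detection can work from non-consecutive parts of a response. We answer both questions with one scheme. Informally, for an arbitrarily slowly growing function $g$, it has the following properties.

1. **(Undetectability and soundness)** Both hold for every model and all adaptively chosen prompts, assuming only one-way functions.
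2. **(Completeness)** Every substring with $g\log\lambda$ bits of empirical entropy is detected, whatever its length.
3. **(Robustness)** An adversary may cut fragments out of a response, edit them, reorder them and add other text. Take the entropy of the untouched tokens, subtract $g$ bits per edit, and subtract $g\log\lambda$ bits per fragment. The watermark is detected if $\lambda^{o(1)}$ bits remain.

For example, consider a response of $\lambda^{10}$ tokens, of which $\lambda$ are fair coin flips and the rest are forced. The guarantee of [CGZ24] requires about $\lambda^6$ bits of entropy, so it does not apply even without edits. Our watermark survives $\Omega(\lambda/g)$ edits. No scheme survives $\lambda$ edits for all such models, since $\lambda$ substitutions can reset every coin.

The result has two limitations. The sampler looks ahead, and makes a large polynomial number of model calls where [CGZ24] makes one per token. Section 5 shows that some lookahead is necessary. Also, the adversary in Property 3 may query the watermarked model but has neither the key nor access to the detector.

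### 1.1 Related Work

**Robust undetectable watermarks.** Christ and Gunn [CG24] introduced pseudorandom codes and used them to tolerate a constant rate of substitutions. Golowich and Moitra [GM24] tolerate a constant rate of edits, given $\Omega(\log\lambda)$ bits of entropy per token and local weak pseudorandom functions. Christ, Golowich, Gunn, Moitra and Wichs [CGG+25] handle edits over a binary alphabet under the permuted codes conjecture. Mazor, Morgan and Pass [MMP26] require only that a constant fraction of the tokens carry one bit each.

All of these guarantees need entropy linear in the length. Ours holds at every entropy rate, and to our knowledge it is the first to tolerate a number of edits nearly linear in the entropy when that rate vanishes. With only $O(1)$ bits per token we tolerate any subconstant edit rate, while [CGG+25, MMP26] reach a constant rate under their stronger assumption.

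**Codes from one-way functions.** Ghentiyala and Guruswami [GG25] obtain pseudorandom codes for any subconstant rate of random bit flips. Wang, Wang, Yu and Zheng [WWYZ27] extend this to any sublinear number of edits, and to any constant fraction below one over growing alphabets. Such a code is a watermark for the model that outputs uniformly random tokens, and for that model their guarantees are stronger than ours. We obtain both of these edit regimes for arbitrary models, with entropy in the role of length. Garg, Gunn and Wang [GGW25] rule out black-box constructions of binary codes for constant noise.

**Techniques.** Cutting a response according to its empirical entropy, and resampling until a pseudorandom function vanishes, both come from [CGZ24]. Rejection sampling of successive pieces appears in [HLvA02, FGJ+25], under assumptions on the entropy of each piece. Making many attempts that each survive with small probability is the strategy of [GG25]. Our fingerprint is a variant of McCauley's locality-sensitive hash for edit distance [McC21], which is related to the random walk of Chakraborty, Goldenberg and Koucký [CGK16]. The new ingredient is a stopping rule that depends on the hash. It makes the fingerprint unpredictable for every model while keeping its tolerance to edits.

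### 1.2 Organization of the Paper

Section 2 gives the definitions and states our results. Section 3 describes a simple scheme for intact substrings. Section 4 builds the full scheme on top of it and proves the main theorem. Section 5 gives lower bounds, Section 6 discusses attacks, and Section 7 lists open problems.

## 2 Modeling the Problem

### 2.1 Preliminaries

Logarithms are in base 2. Adversaries are randomized circuits of size polynomial in $\lambda$. We assume one-way functions secure against them, and hence pseudorandom functions (PRFs) [GGM86, HILL99]. An event is *overwhelming* if its complement has negligible probability.

### 2.2 Language Models and Empirical Entropy

A *model* is a polynomial-time algorithm that maps a prompt and a prefix $x_1,\dots,x_{i-1}$ to a distribution $p_i$ on a token set $\mathcal T$. It lists the probabilities as finite binary fractions, so $|\mathcal T|\le\mathrm{poly}(\lambda)$. A *response* is generated by drawing $x_i\sim p_i$ until the token $\mathtt{done}$ appears. We fix a polynomial $n\ge\lambda$ that bounds the length of every response. It may be taken larger than necessary.

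The *surprisal* of position $i$ is $h_i=-\log p_i(x_i)$. The *empirical entropy* of a set $S$ of positions is $H(S)=\sum_{i\in S}h_i$. For an interval this is the quantity used in [CGZ24]. Below, "entropy" always means empirical entropy.

### 2.3 Watermarks

A watermarking scheme consists of a key generator, a sampler $\mathsf{Wat}$ that answers prompts, and a detector $\mathsf{Detect}$ that receives only the key and a text.

**Definition 1** ([CGZ24]). A scheme is

- *undetectable* if no adversary with adaptive queries distinguishes responses of $\mathsf{Wat}$ from responses of the model with non-negligible advantage;
- *sound* if every fixed text of polynomial length is accepted with negligible probability over the key;
- *$b$-substring-complete* if, for every prompt, with overwhelming probability the response $x$ of $\mathsf{Wat}$ is such that $\mathsf{Detect}$ accepts $x[I]$ for every interval $I$ with $H(I)\ge b$.

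It is *$b$-complete* if the last condition is required only for the whole response.

### 2.4 Robust Watermarks

We pad every text on the right with a symbol $\bot\notin\mathcal T$.

**Definition 2.** An *alignment* $A$ of an interval $I$ of a response $x$ to a text $y$ starts with a pointer $i$ at the beginning of $I$ and a pointer $j$ anywhere in $y$. It makes the following moves until $i$ leaves $I$.

- If $x_i=y_j$, it makes a *match*, which advances both pointers.
- If $x_i\ne y_j$, it makes an *edit*, which advances $i$, or $j$, or both. The position $i$ at which the edit is made is called *touched*.

We write $t(A)$ for the number of edits and $H(A)$ for the entropy of the untouched positions of $I$.

**Lemma 1.** If $x[I]$ is within edit distance $t$ of a substring of $y$, then $I$ has an alignment to $y$ with at most $t$ edits. It touches at most $t$ positions.

*Proof.* Edit distance satisfies $\mathrm{ed}(au,av)=\mathrm{ed}(u,v)$. For $a\neq a'$ it satisfies
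$$\mathrm{ed}(au,a'v)=1+\min\{\mathrm{ed}(u,v),\ \mathrm{ed}(u,a'v),\ \mathrm{ed}(au,v)\}.$$
Follow these recurrences until one of the two strings is exhausted. If $d$ tokens of $x[I]$ remain, the remaining distance is at least $d$, and advancing both pointers $d$ times uses at most $d$ edits. ∎

**Definition 3.** A scheme is *$(\gamma,\beta,B)$-robust* if the following holds with overwhelming probability for every adversary that adaptively queries $\mathsf{Wat}$ and outputs a text $y$ with $|y|\le n$. If some response it received has pairwise disjoint intervals with alignments $A_1,\dots,A_f$ to $y$ such that
$$\sum_{a=1}^f\big(H(A_a)-\gamma\, t(A_a)-\beta\big)\ \ge\ B, \tag{1}$$
then $\mathsf{Detect}$ accepts $y$.

The fragments may appear in $y$ in any order. Nothing is charged for the parts of $x$ or $y$ outside them.

### 2.5 Statement of our Theorems

**Theorem 1.** Let $\kappa$ be an efficiently computable integer function with $\kappa=\omega(\log\lambda)$ and $\kappa\le\lambda$. Every model has a watermarking scheme that runs in strict polynomial time and is

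1. undetectable and sound;
2. $O(\kappa^2/\log\lambda)$-substring-complete;
3. $\big(\gamma,\ 20\kappa,\ 168\,\kappa^2\,8^{\lfloor 21\kappa/\gamma\rfloor}\big)$-robust for every integer function $\gamma\ge1$.

The scheme does not depend on $\gamma$. Apart from the PRF advantage, all error probabilities are $\mathrm{poly}(\lambda)\,2^{-\Omega(\kappa)}$.

**Corollary 1.** For every efficiently computable integer function $g=\omega(1)$, every model has an undetectable and sound scheme that is $(g\log\lambda)$-substring-complete and $(g,\ g\log\lambda,\ \lambda^{o(1)})$-robust.

*Proof.* Decreasing $g$ strengthens the claim, so assume $g\le\log\lambda$. Take $\kappa=\lceil g^{1/3}\log\lambda\rceil$ and $\gamma=g$. Then $\kappa$ and $\kappa^2/\log\lambda$ are both $o(g\log\lambda)$, and $\kappa/\gamma=o(\log\lambda)$. ∎

Combining this with Lemma 1 gives a statement about ordinary edit distance.

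**Corollary 2.** For the scheme of Corollary 1 there is a $B'=\lambda^{o(1)}$ for which the following holds with overwhelming probability. Suppose the adversary's text contains a string within edit distance $t$ of a substring $u$ of a response. If the surprisals in $u$, with the $t$ largest removed, sum to at least $gt+B'$, then the text is accepted.

In particular, if $k\ge 2B'$ tokens of $u$ carry at least one bit each, the watermark survives $k/(2g+2)$ edits. If a constant fraction $\alpha$ of the tokens carry $w=\omega(1)$ bits each and $|u|\ge B'$, then with $g=\lceil\sqrt w\rceil$ it survives any constant fraction of edits below $\alpha$.

## 3 Simplified Construction

Throughout the construction we use
$$r=\lceil\kappa/\log\lambda\rceil,\qquad m=\lceil\log(5\lambda n^3)\rceil,\qquad N=\lambda^2 2^m+1 .$$
Thus $N$ is polynomial, $r\le\kappa$, and $\lambda^{-r}\le2^{-\kappa}$. Let $F$ be a PRF with $m$-bit outputs. Its inputs are encoded injectively as strings of a fixed polynomial length.

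We generate a response in *pieces*. A piece is either *complete*, in which case it has a *fingerprint*, or *incomplete*, in which case it ends with $\mathtt{done}$. A fingerprint $z$ is a *hit* if $F(z)=0^m$, and we then call the piece a hit too. The next procedure takes a sampler $D$ of pieces and tries to return a hit.

**Algorithm 1: $\mathsf{Mark}(D)$.**

1. Draw $u_1$ from $D$. If it is incomplete, return it.
2. Draw $u_2,\dots,u_N$ from $D$.
3. Return the first of $u_1,\dots,u_N$ that is complete and a hit. If there is none, return $u_1$.

**Lemma 2.** Suppose the draws are independent with distribution $D$, and each complete draw is declared a hit by a fresh coin of bias $2^{-m}$. Let $p$ be the probability that a draw is complete.

(a) The output of $\mathsf{Mark}(D)$ has distribution $D$.

(b) If $p\ge1/\lambda$, the output is complete but not a hit with probability at most $e^{-\lambda}$.

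*Proof.* Condition on which draws are complete and which are hits. This determines the index of the returned draw. That draw is distributed as $D$ conditioned on being complete, or on being incomplete, as the case may be. The output is complete exactly when $u_1$ is, which has probability $p$. This proves (a). The event in (b) requires that none of $u_2,\dots,u_N$ is a hit, which has probability $(1-p2^{-m})^{N-1}\le e^{-\lambda}$. ∎

Our first kind of piece is a *block*.

**Algorithm 2: $\mathsf{Block}(x)$.** Continue the prefix $x$ with tokens drawn from the model, until the new tokens have entropy at least $\kappa$ or $\mathtt{done}$ is drawn. Return the new tokens $u$. If their entropy is at least $\kappa$, the block is complete and has fingerprint $(0,u)$.

The simplified scheme repeatedly appends $\mathsf{Mark}(\mathsf{Block}(x))$ to $x$. Its detector accepts if $r$ distinct substrings are hits. A single hit is weak evidence, since $2^{-m}$ is only inverse polynomial, but $r$ hits occur by chance with negligible probability. Each complete block has probability at most $2^{-\kappa}$, so PRF inputs do not repeat and Lemma 2 applies. A passage with entropy of order $r\kappa$ contains enough blocks to be detected. We prove these claims for the full scheme in Section 4.

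## 4 Constructing Robust Undetectable Watermarks

### 4.1 Overview of the Construction

One edit per block defeats the simplified scheme. We therefore add a second layer, whose fingerprints can survive edits.

These fingerprints are written by a random walk that moves along the text and copies some of its tokens. Run the walk on a response and on an edited version, using the same randomness. While the two copies read equal tokens they behave identically, however long the passage is. At a disagreement, with probability $1/8$ they write nothing and make exactly the move that restores the alignment. So $t$ edits go unnoticed with probability at least $8^{-t}$.

The walk might omit exactly the tokens that carry entropy. Fingerprints would then repeat, and the watermark could become detectable. However, the sampler knows before drawing a token whether the walk will copy it immediately. It ends a piece only when such tokens have accumulated $\kappa$ bits of entropy. This makes fingerprints unpredictable for every choice of the walk's randomness.

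Finally, an adversary who makes one edit per $\gamma$ bits leaves many passages with entropy $\Theta(\kappa)$ and only $O(\kappa/\gamma)$ edits. Each contributes a surviving fingerprint with probability $2^{-O(\kappa/\gamma+1)}$.

### 4.2 The Scheme

The secret key consists of a key for $F$ and a table $G$ with $2n$ rows. Row $s$ contains independent uniform bits $o_s$ and $d_{s,a}$, for $a\in\mathcal T\cup\{\bot\}$. Step $s$ is *open* if $o_s=1$.

The *walk on a text $z$ from $(s,i)$* starts with its pointer at position $i$ and performs steps $s,s+1,\dots,2n$. At step $s'$ it reads the symbol $a$ under the pointer and acts as follows.

- If the step is open, it writes $a$ and advances.
- Otherwise it writes nothing, and advances if and only if $d_{s',a}=1$.

The *main walk* of a response $x$ is the walk on $x$ from $(1,1)$. Let $s_i$ be the first step at which it reads position $i$. Position $i$ is *exposed* if this step exists and is open. Both $s_i$ and the exposure of $i$ are determined by $G$ and $x_1,\dots,x_{i-1}$. The *exposed entropy* of a set of positions is the entropy of its exposed members.

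Our second kind of piece is a *span*, which is a run of blocks.

**Algorithm 3: $\mathsf{Span}(x)$.**

1. Start with $u$ empty.
2. Append $\mathsf{Mark}(\mathsf{Block}(xu))$ to $u$. Repeat until $u$ has exposed entropy at least $\kappa$ or ends with $\mathtt{done}$.
3. Return $u$. If its exposed entropy is at least $\kappa$, the span is complete and has fingerprint $(1,s_{|x|+1},\sigma)$. Here $\sigma$ is the string that the main walk writes while its pointer is in $u$.

**Algorithm 4: $\mathsf{Wat}$.** Start with $x$ empty. Append $\mathsf{Mark}(\mathsf{Span}(x))$ to $x$ until $x$ ends with $\mathtt{done}$, and output $x$.

For a text $v$ with $|v|\le n$, let $\Lambda(v)$ be the set containing

- $(0,u)$ for every nonempty substring $u$ of $v$, and
- $(1,s,\sigma)$ whenever $1\le s\le2n$, $1\le j\le|v|$, and $\sigma$ is a nonempty prefix of the string written by the walk on $v$ from $(s,j)$.

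Then $|\Lambda(v)|\le n^2+4n^3\le5n^3$.

**Algorithm 5: $\mathsf{Detect}(y)$.** Accept if $y$ has a substring $v$ with $|v|\le n$ such that $\Lambda(v)$ contains at least $r$ hits.

One response requires at most $nN$ span draws, $n^2N^2$ block draws and $n^3N^2$ model calls. All algorithms therefore run in strict polynomial time.

The two stopping rules divide any response into blocks and group the blocks into spans. This division depends only on the prompt, the response and $G$. Only the last block and the last span can be incomplete.

**Lemma 3.** Fix $G$, a prompt, a prefix and a fingerprint $z$. If the prefix is continued by the model, the next block is complete with fingerprint $z$ with probability at most $2^{-\kappa}$. The same holds for the next span.

*Proof.* The fingerprint of a complete block determines the block, whose probability is at most $2^{-\kappa}$.

For spans, let $z=(1,s,\sigma)$ and consider a modified generation process. At an unexposed position it draws from the model. At an exposed position, if the main walk has written $k$ symbols since the span began, it outputs $\sigma_{k+1}$ (or $\mathtt{done}$ if $k\ge|\sigma|$). This is well defined because exposure and $k$ are determined by the earlier tokens.

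Let $P(u)$ and $Q(u)$ be the probabilities that the model and the modified process, respectively, continue with $u$. If $u$ is a complete span with fingerprint $z$, then each of its exposed tokens equals the forced one. Hence
$$P(u)=Q(u)\prod_{i\text{ exposed in }u}2^{-h_i}\ \le\ 2^{-\kappa}Q(u).$$
The possible next spans form a prefix-free set, so their values $Q(u)$ sum to at most 1. ∎

We analyze the scheme through an *ideal experiment*. In it, every complete piece that is drawn receives a fresh uniform $m$-bit label, which replaces the value of $F$ on its fingerprint.

**Lemma 4.** Consider the ideal experiment with an adversary that makes polynomially many queries.

(a) For every fixed $G$, each response has exactly the model's distribution, conditioned on everything before it. In particular, the adversary's view is independent of $G$.

(b) With overwhelming probability:

- (i) all complete pieces drawn, including discarded ones, have distinct fingerprints;
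- (ii) every token of every response has surprisal at most $\kappa$;
- (iii) each response has fewer than $r$ complete blocks that are not hits, and fewer than $r$ complete spans that are not hits.

*Proof.* By Lemma 2(a), $\mathsf{Mark}(\mathsf{Block}(x))$ is distributed as the model's next block. Therefore each draw of $\mathsf{Span}(x)$ is distributed as the model's next span, and different draws use independent coins. A second application of Lemma 2(a) proves (a).

With $q$ queries there are at most $K=2qn^2N^2$ draws. When a draw begins, all earlier fingerprints of the same kind are already fixed. Lemma 3 and a union bound show that (i) fails with probability at most $K^22^{-\kappa}$.

By (a), each position has surprisal above $\kappa$ with probability at most $|\mathcal T|2^{-\kappa}$. A union bound gives (ii).

For (iii), call a block *risky* if, given the text before it, its probability of being complete is less than $1/\lambda$. An incomplete block ends the response. So a response with $r$ complete risky blocks must complete its first $r$ risky blocks, and by (a) this has probability at most $\lambda^{-r}$. By Lemma 2(b) and a union bound over all calls to $\mathsf{Mark}$, every complete block that is not risky is a hit, except with probability $Ke^{-\lambda}$. The same argument applies to spans. ∎

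**Lemma 5.** It suffices to prove undetectability, substring completeness and robustness in the ideal experiment. There, a text $y$ with $|y|\le n$ counts as accepted if $\Lambda(y)$ contains the fingerprints of $r$ different pieces that were labelled as hits.

*Proof.* Each failure event can be tested in polynomial time with oracle access to $F$. For robustness, the left side of (1) can be maximized by dynamic programming over the two pointers. Sums of surprisals are compared exactly by multiplying probabilities. Thus replacing $F$ by a random function changes each probability by a negligible amount.

Sample the random function lazily. The resulting experiment can be coupled with the ideal one so that they agree unless Lemma 4(b)(i) fails. When they agree, the $r$ fingerprints are distinct and $\mathsf{Detect}$ sees the same labels, so it accepts. ∎

**Theorem 2.** The scheme is sound.

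*Proof.* Fix $y$ and $G$, and replace $F$ by a random function. For each substring $v$, the set $\Lambda(v)$ is fixed, so it contains $r$ hits with probability at most $(5n^32^{-m})^r\le\lambda^{-r}$. There are at most $n|y|$ substrings to consider. ∎

**Theorem 3.** The scheme is $4(r+1)\kappa$-substring-complete.

*Proof.* Work in the ideal experiment and assume the conclusions of Lemma 4(b). Every block has entropy less than $2\kappa$, since it has less than $\kappa$ before its last token. An interval $I$ with $H(I)\ge4(r+1)\kappa$ therefore meets at least $2r+2$ blocks. All except the first and last of these lie inside $I$ and are complete. By (iii), at least $r$ of them are hits, and their fingerprints belong to $\Lambda(x[I])$. ∎

**Theorem 4.** The scheme is undetectable.

*Proof.* This follows from Lemma 4(a) and Lemma 5. ∎

### 4.3 Robustness to Edits

For the analysis, extend $G$ to infinitely many independent rows, so that walks never stop. We account for the real bound of $2n$ steps at the end.

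**Lemma 6.** Fix a response $x$ with all surprisals at most $\kappa$, and a text $y$. Fix an alignment $A$ of an interval $W$ to $y$, starting at $(i_0,j_0)$, with $t(A)\le\tau$ and $H(A)\ge20\kappa$. Condition on $s_{i_0}$ and on all earlier rows of $G$. With probability at least $8^{-\tau}/2$, both of the following hold.

(a) From step $s_{i_0}$ until the main walk leaves $W$, the main walk and the walk on $y$ from $(s_{i_0},j_0)$ write the same symbols at the same steps.

(b) The exposed entropy of $W$ is at least $6\kappa$.

*Proof.* We follow $A$ one move at a time. Suppose that the two walks have followed it so far and are at $(i,j)$.

If the next move is a match, then $x_i=y_j$ and the walks act identically. They wait for some number of steps and then advance together, so they follow this move with probability 1. If $i$ is untouched, the first of these steps is $s_i$. Its row is fresh, so $i$ is exposed with conditional probability $1/2$.

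If the next move is an edit, then $x_i\ne y_j$. At the current step $s$, the bits $o_s$, $d_{s,x_i}$ and $d_{s,y_j}$ are fresh and independent. With probability $1/8$, the step is not open and the pointers advance exactly as the edit prescribes. Nothing is written in that case.

Let $E$ be the event that this happens at every edit. Then $E$ implies (a). Let $U$ be the set of untouched positions, and let $\xi_i$ indicate that $i$ is exposed. Multiplying the conditional probabilities above gives, for every $e\in\{0,1\}^U$,
$$\Pr\big[E\text{ and }(\xi_i)_{i\in U}=e\big]=8^{-t(A)}\,2^{-|U|}.$$
Thus $\Pr[E]\ge8^{-\tau}$, and given $E$ the $\xi_i$ are independent fair bits.

Put $X=\sum_{i\in U}\xi_ih_i$. Since $2^{-z}\le1-z/2$ for $z\in[0,1]$,
$$\mathbb E\big[2^{-X/\kappa}\mid E\big]=\prod_{i\in U}\frac{1+2^{-h_i/\kappa}}2\le\prod_{i\in U}\Big(1-\frac{h_i}{4\kappa}\Big)\le e^{-H(A)/(4\kappa)}\le e^{-5}.$$
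Markov's inequality gives $\Pr[X<6\kappa\mid E]\le64e^{-5}<1/2$. The exposed entropy of $W$ is at least $X$. ∎

**Theorem 5.** Let $\gamma\ge1$ be an integer and $\tau=\lfloor21\kappa/\gamma\rfloor$. The scheme is $(\gamma,\,20\kappa,\,168\kappa^28^\tau)$-robust.

*Proof.* Work in the ideal experiment, and condition on the adversary's view and its output $y$. By Lemma 4(a), $G$ is still uniform. Suppose that a response $x$ and alignments $A_1,\dots,A_f$ satisfy (1), and choose them as a function of the view and $y$. By Lemma 4(b)(ii), we may assume that all surprisals in $x$ are at most $\kappa$.

*Many windows have few edits.* Cut the interval of $A_a$ into consecutive *windows*, closing a window as soon as its untouched positions have entropy at least $20\kappa$. The untouched entropy is less than $21\kappa$ in each closed window, and less than $20\kappa$ in the remainder. So there are at least $(H(A_a)-20\kappa)/(21\kappa)$ closed windows.

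The moves of $A_a$ made while its first pointer is in a window form an alignment of that window. Since $\tau+1>21\kappa/\gamma$, at most $\gamma\,t(A_a)/(21\kappa)$ windows have more than $\tau$ edits. Summing over $a$ and using (1), the number $M$ of closed windows with at most $\tau$ edits satisfies
$$M\ \ge\ \frac{168\kappa^28^\tau}{21\kappa}=8\kappa\,8^\tau .$$

*Many windows succeed.* Order these $M$ disjoint windows from left to right. Say that a window *succeeds* if both conclusions of Lemma 6 hold for it. Success is determined by the rows used before the main walk leaves that window. Each window therefore succeeds with probability at least $8^{-\tau}/2$, whatever happened in the earlier ones.

The number of successes thus dominates a binomial variable with mean at least $4\kappa$. By the Chernoff bound it is at least $2\kappa$, except with probability $e^{-\kappa/2}$.

*The real table is long enough.* Each step advances with probability $3/4$, regardless of the past. By Hoeffding's inequality, the main walk advances at least $n$ times in its first $2n$ steps, except with probability $e^{-n/4}$. In that case it passes the end of $x$ without using the added rows.

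*Each success preserves a fingerprint.* Before its last block, a span has exposed entropy less than $\kappa$, and that block has entropy less than $2\kappa$. So every span has exposed entropy less than $3\kappa$. A successful window therefore meets at least three spans. The second of them lies inside the window and is complete, since it is not the last span of $x$.

Let $(1,s,\sigma)$ be the fingerprint of this span. At step $s$, the walk on $y$ in Lemma 6(a) is at some position $j$, and from there it writes a string beginning with $\sigma$. As $\sigma$ is nonempty and does not contain $\bot$, we have $j\le|y|$. Hence $(1,s,\sigma)\in\Lambda(y)$.

With overwhelming probability, we have found $2\kappa\ge2r$ different complete spans of $x$ with fingerprints in $\Lambda(y)$. By Lemma 4(b)(iii), at least $r$ of them are hits. Lemma 5 finishes the proof. ∎

Since $4(r+1)\kappa=O(\kappa^2/\log\lambda)$, Theorems 2–5 prove Theorem 1.

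## 5 Necessity of Assumptions

We show that superlogarithmic entropy and lookahead are both necessary, and that black-box constructions need a superconstant cost per edit. The first statement is a special case of the low-entropy barrier in [CGZ24].

**Lemma 7.** If $b$ is not $\omega(\log\lambda)$, some model has no undetectable, sound and $b$-complete scheme.

*Proof.* There is a constant $C$ with $b\le C\log\lambda$ for infinitely many $\lambda$. Let the model output $\lceil C\log\lambda\rceil$ uniform bits and stop. It has polynomially many responses, so by soundness the detector rejects all of them with overwhelming probability. By undetectability, the sampler outputs one of them with overwhelming probability. For infinitely many $\lambda$, each has entropy at least $b$. ∎

A *zero-bit binary pseudorandom code* is an efficient encoder and decoder that share a secret key. Polynomially many encodings must be indistinguishable from uniform strings. With overwhelming probability, the decoder must reject any fixed string and accept a noisy encoding. Garg, Gunn and Wang [GGW25] prove that no statistically secure such code exists relative to a random oracle when each bit is flipped independently with a positive constant probability. Consequently, there is no black-box construction from one-way functions.

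**Lemma 8.** Consider the model that outputs $\ell\ge\lambda$ uniform bits and stops. An undetectable, sound and $(\gamma,\beta,B)$-robust scheme for it, with $\gamma$ constant and $\beta+B\le\ell/2$, gives such a code for a constant flip probability. So it has no black-box construction from one-way functions.

*Proof.* Encode with $\mathsf{Wat}$, dropping $\mathtt{done}$, and decode with $\mathsf{Detect}$. Flip each bit with probability $1/(4\gamma+4)$. With overwhelming probability the number of flips is $t\le\ell/(2\gamma+2)$. The alignment that always advances both pointers then has $H(A)-\gamma t=\ell-(\gamma+1)t\ge\ell/2$, so (1) holds. ∎

Call a sampler *single-pass* if it uses the prompt only by calling the model on text that it has already output. The main samplers of [CGZ24] are single-pass.

**Lemma 9.** For every polynomial $L\ge\lambda$, some model with $L$-bit responses has no single-pass scheme that is undetectable, sound and $(\sqrt L/2)$-complete.

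*Proof.* On prompt $z\in\{0,1,*\}^L$, the model outputs $z_i$ at position $i$ if $z_i$ is a bit, and a fair bit otherwise. Choose each $z_i$ independently to be $*$ with probability $\rho=L^{-1/2}$ and a uniform bit otherwise. By undetectability we may assume, at negligible cost, that the sampler always gives a response consistent with $z$.

Fix the key, and let $P$ be the distribution of the response over $z$ and the sampler's coins. Since $z_i$ is independent of $x_1,\dots,x_{i-1}$, each value of $x_i$ has conditional probability within $\rho/2$ of $1/2$. Thus
$$\sum_xP(x)^2\le\Big(\frac{1+\rho^2}2\Big)^L\le e\,2^{-L}.$$
By Cauchy–Schwarz, the response is accepted with probability at most $\sqrt{ea}$, where $a$ is the probability that a uniform string is accepted. By soundness and Jensen's inequality, the average of $\sqrt{ea}$ over keys is negligible. But the entropy of the response is the number of stars in $z$, which is at least $\sqrt L/2$ with overwhelming probability. So completeness fails for some prompt. ∎

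## 6 Removing Watermarks

**Emoji attack.** Here the user asks the model to insert emojis and then deletes them, which defeats the scheme of [CGZ24]. Mazor, Morgan and Pass [MMP26] note that irregular placement of the emojis is a difficulty for later schemes as well. Suppose $t$ emoji tokens are placed arbitrarily and all are deleted. The alignment that skips them touches no other token. By Corollary 1, our watermark survives whenever the remaining tokens have entropy $gt+\lambda^{o(1)}$. For one emoji per word, this asks for a superconstant number of bits per word.

**Editing surprising tokens.** The entropy of touched tokens cannot be counted in Definition 3. If a model outputs $k$ uniform tokens from a set of size $\lambda$, its response has entropy $k\log\lambda$. Yet $k$ substitutions turn it into a fixed string, which a sound detector rejects.

**Stronger attacks.** We make no claim about paraphrases that violate (1). The attack of [CGZ24] that regenerates a response one token at a time also remains available. An adversary who knows the key can locate the exposed tokens and destroy each span's fingerprint with one edit.

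## 7 Open Problems

Can the cost per edit be made constant at every entropy rate, under an assumption that implies pseudorandom codes? By Lemma 8, black-box use of one-way functions will not suffice. Can the additive term $\lambda^{o(1)}$ in Corollary 1 be made polylogarithmic for arbitrarily slowly growing $g$? Theorem 1 gives a polylogarithmic term only when $\gamma=\Omega(\kappa/\log\log\lambda)$.

It would also be useful to obtain the same robustness against adversaries who can query the detector, and to reduce the number of model calls to a practical level.
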